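\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SU}{\mathbf{SU}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\Sph}{\mathrm{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\etal}{\textit{et al.}~}
\DeclareMathOperator{\od}{od}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Ext}{Ext}

\begin{document}

\title{Global Errors without Invariance:\\
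Superlinear Dimension Bounds for Exact Observers on Even Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An equivariant observer keeps its state on a symmetry group, which is often much larger than the state space of the system.
Mahony, Hamel and Trumpf justified this choice by showing that an invariant global error requires it.
This paper asks how many states can be saved when invariance is given up.
We consider smooth observers that carry a consistent global error function and are exact, meaning that they track every smooth trajectory when correctly initialised.
On the sphere $\Sph^n$ nothing can be saved for $n\le 6$, and three states can be saved for $n=7$.
For even $n$ the number of states must grow faster than linearly.
It exceeds $n^{3/2}$ for infinitely many even $n$, is at least $n^{3/2}/\log^2 n$ for almost all of them, and is at least $n^{1+1/53}$ for all sufficiently large ones.
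In the other direction, we give closed homogeneous four-manifolds on which seven states suffice, although the smallest transitive Lie group has arbitrarily large dimension.
\end{abstract}

%==============================================================================
\section{Introduction}\label{sec:intro}

Observers for systems on manifolds frequently use more states than the system has.
A direction in space has two degrees of freedom, yet it is commonly estimated by a filter on the three-dimensional group $\SO(3)$ \cite{MHP}.
Bonnabel \etal\cite{BMR} developed observer design around invariant errors.
Mahony \etal\cite{MHT} defined a \emph{global error function} between an observer state space $\calG$ and a different system state space $\calM$.
They proved that if such an error is invariant under a group $\grpG$, acting transitively on both spaces and effectively on $\calM$, then $\calG$ is diffeomorphic to $\grpG$ \cite[Theorem 5.7]{MHT}.
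The equivariant filter \cite{EqF} is built on the resulting architecture.
More recently, van Goor and Mahony \cite[Theorem 4.4 and its proof]{vGM} replaced invariance by synchrony, the requirement that the uncorrected error is constant, and bounded the dimension of the accessibility algebra by $\dim\calG$.
For a direction in $\R^{n+1}$, the rotation group uses $n(n+1)/2$ states to estimate $n$ degrees of freedom, and for even $n\neq6$ no smaller Lie group is transitive \cite{Oni}.
The two theorems leave open whether a cost of this kind remains when the error is neither invariant nor synchronous.

Some of the cost is topological, because an error function provides a tangent frame at the estimate.
The same need for a frame leads Brossard \etal\cite{BBB} to lift filters from the sphere to the rotation group.
By the theorem of Bott, Milnor and Kervaire \cite{BM,Ker}, the sphere $\Sph^n$ has a global frame only for $n=1,3,7$.
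Leonard \cite{Leo} and \v{C}adek and Crabb \cite{CC} studied reductions of the structure group of $\tT\Sph^n$.
In the present terms, they treat the case in which the additional states form a Lie group that acts on the frame through a representation.
When the additional states form an arbitrary manifold, the Euler class gives the bound $\dim\calG\ge 2n-1$ for even $n$.
We are not aware of an earlier superlinear bound in this generality.

This paper studies the least dimension $\od(\calM)$ of a smooth observer that has a consistent global error function and is \emph{exact}.
An exact observer, started from a correct initial state, follows every smooth trajectory without error (Def.~\ref{def:exact}).
The observers of \cite{MHT} have both properties whenever the innovation vanishes at zero error.
Hence $\od(\calM)$ is at most the least dimension $\sd(\calM)$ of a transitive Lie group.
The contributions are as follows.
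\begin{itemize}
\item
Superlinear lower bounds on even spheres (Theorems \ref{th:main} and \ref{th:growth}).
If $p$ is an odd prime and $n=p^2+1$, then
\[
\od(\Sph^n)\ \ge\ p^2(p+2)\ >\ n^{3/2}.
\]
Moreover, $\od(\Sph^n)\ge n^{3/2}/\log^2n$ for all even $n$ outside a set of density zero, and $\od(\Sph^n)\ge n^{1+1/53}$ for all sufficiently large even $n$.

\item
The values $\od(\Sph^n)=1,3,3,10,8,14,7$ for $n=1,\dots,7$ (Theorem \ref{th:small}).
The smallest symmetry group is therefore optimal for $n\le6$, even among non-invariant designs, and is not optimal for $n=7$.

\item
Closed homogeneous four-manifolds $\calM_m$ with $\od(\calM_m)\le7$ and $\sd(\calM_m)\ge m+1$ (Theorem \ref{th:gap}).
In general, then, $\sd$ is not bounded by any function of $\od$.
\end{itemize}
We do not close the gap between $n^{3/2}$ and $n^2$, and we obtain no superlinear bound for odd $n$.
The lower bounds do not cover hybrid observers that switch between charts, or observers without an error function.
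As in \cite{MHT}, the constructions provide an internal model and an error, and do not include the design of a convergent innovation.

Section \ref{sec:notation} fixes notation and states the topological results that are used.
Section \ref{sec:exact} defines exact observers and converts them into a factorisation property.
Section \ref{sec:stable} constructs the obstruction to this property.
Section \ref{sec:dimension} proves the dimension bounds, and Section \ref{sec:conclusion} concludes.

\subsection{Outline of the lower bound}\label{sub:outline}

The proof for even $n$ has four steps.
\begin{enumerate}
\item
Drive the observer around a family of closed trajectories.
This shows that a family of matrices in $\SO(n)$ which contracts in $\SO(n+1)$ can be deformed to factor through a manifold of dimension $\dim\calG-n$ (Lemma \ref{lem:factor}).
\item
Find such a family $a$, parametrised by $\Sph^{2n-2}$, that determines a non-zero stable homotopy class $b$ at an odd prime $p$ (Lemma \ref{lem:b}).
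\item
Multiply $k$ independent copies of $a$.
The product still contracts in $\SO(n+1)$, and it determines the class $k!\,b^{\wedge k}$ (Lemma \ref{lem:product}).
\item
Show that this class is non-zero on cells of high dimension (Proposition \ref{prop:power}).
When $p\le\sqrt n$ each copy accounts for at least $n$ states, and when $p$ also divides $n-1$ one can use $p-1$ copies.
\end{enumerate}
The first step leads to a compression problem of the kind studied by Weingram \cite{Wei}.
The last step rests on the well-known sparseness of the Adams--Novikov spectral sequence \cite[\S4.4]{Rav}, and we prove the form that is needed.
Chatham \etal\cite{CHO} use sparseness together with the Jordan blocks of the operation $P^1$ for a different purpose, the enumeration of vector bundles on projective spaces.

%==============================================================================
\section{Notation and Preliminaries}\label{sec:notation}

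Manifolds are smooth, finite dimensional and without boundary, but need not be compact.
The subgroup $\SO(n)\subset\SO(n+1)$ is the stabiliser of the last standard basis vector $\xi^\circ\in\Sph^n$.
A map is \emph{essential} if it is not null-homotopic.
Let $\tau:\Sph^{n-1}\to\SO(n)$ be the clutching map of $\tT\Sph^n$.
It is null-homotopic in $\SO(n+1)$.
For even $n$, its composite with the projection $\SO(n)\to\SO(n)/\SO(n-1)=\Sph^{n-1}$ has degree $\pm2$ \cite[\S23]{Ste}.

The letter $p$ denotes an odd prime, and $q=2(p-1)$.
Define integers $w_0,w_1,\dots$ by
\begin{equation}\label{eq:w}
w_{2j}=jp,\qquad w_{2j+1}=jp+1 .
\end{equation}
Note that $w_k\le kp/2$.
Homology and cohomology have coefficients in $\Fp$ unless others are shown.
The Steenrod operation $P^1$ has degree $q$, is a derivation, and satisfies $(P^1)^p=0$.

All spectra and stable maps are localised at $p$, and the mapping cone of $a$ is written $C_a$.
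A stable map from a connected space $T$ is a map from $\Sigma^\infty T$.
We identify it with its composite with the split surjection $\Sigma^\infty T_+\to\Sigma^\infty T$, so that free homotopies may be used.
We rely on four classical facts.
\begin{itemize}
\item[(F1)]
The ring $H^*\SU(N)$ is exterior on classes $x_1,\dots,x_{N-1}$, where $x_j$ has degree $2j+1$.
With $x_j=0$ for $j\ge N$, these classes are compatible with the standard inclusions and satisfy $P^1x_j=jx_{j+p-1}$.
For odd $N$, the ring $H^*\SO(N)$ is exterior on the restrictions of $x_1,x_3,\dots,x_{N-2}$ \cite{MT}.

\item[(F2)]
The standard map $\Sigma\CP^{N-1}\to\SU(N)$ pulls $x_j$ back to a generator $\bar x_j$ of $H^{2j+1}$, and has a stable left inverse \cite{Jam}.
At $p$, the space $\Sigma\CP^{N-1}$ splits as a wedge indexed by the residue classes modulo $p-1$.
Each summand has one cell of dimension $2j+1$ for each $j\in\{1,\dots,N-1\}$ in its class \cite{MNT}.

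\item[(F3)]
The Brown--Peterson spectrum $BP$ is a connective ring spectrum.
Both $\pi_*BP$ and $H_*(BP;\Z_{(p)})$ are polynomial over $\Z_{(p)}$ on generators of degrees $2(p^i-1)$, $i\ge1$ \cite[\S4.1]{Rav}.

\item[(F4)]
For a finite product of spheres and a non-empty set $J$ of factors, let $\pi_J$ be the projection onto the smash product of those factors.
Together, the $\pi_J$ form a stable equivalence from the product to the wedge of these smash products.
In particular, an essential stable map remains essential after precomposition with the collapse onto the top cell.
\end{itemize}

%==============================================================================
\section{Exact Observers}\label{sec:exact}

This section defines the class of observers and carries out the first step of \S\ref{sub:outline}.

\subsection{Errors and internal models}

We use the kinematic models of \cite[\S3]{MHT}.
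The system is $\dot\xi=f(\xi,v)$ on a connected manifold $\calM$, with a smooth configuration output $y=h(\xi)$.
The input is measured by a smooth velocity output $v=g(\dot\xi)$, and $f(\xi,g(\eta))=\eta$ for all $\eta\in\tT_\xi\calM$.
Every smooth curve in $\calM$ is therefore a solution of the model.

An \emph{observer} consists of a manifold $\calG$, a submersion $\Phi_0:\calG\to\calM$ that gives the state estimate, and a smooth differential equation
\begin{equation}\label{eq:observer}
\dot{\hat X}=F(t,\hat X,v,y),\qquad \hat X\in\calG .
\end{equation}

\begin{definition}[{\cite[Definition 5.3]{MHT}}]\label{def:error}
A smooth map $e:\calG\times\calM\to\calM$ is a \emph{global error function} if each $e(\hat X,\cdot)$ is a diffeomorphism and each $e(\cdot,\xi)$ is a submersion.
It is \emph{consistent} if $e(\hat X,\Phi_0(\hat X))$ is a point $e^\circ$ that does not depend on $\hat X$.
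\end{definition}

\begin{definition}\label{def:exact}
An observer is \emph{exact} if some state $\hat X_0\in\calG$ has the following property.
For every smooth curve $\xi:[0,1]\to\calM$ with $\xi(0)=\Phi_0(\hat X_0)$, the solution of \eqref{eq:observer} with $\hat X(0)=\hat X_0$, $v=g(\dot\xi)$ and $y=h(\xi)$ exists on $[0,1]$ and satisfies $\Phi_0(\hat X(t))=\xi(t)$.
\end{definition}

Exactness is a weak form of the internal model property.
It concerns one initial state and says nothing about convergence from other states.

\begin{definition}\label{def:od}
The \emph{observer dimension} $\od(\calM)$ is the least value of $\dim\calG$ over all exact observers with a consistent global error function, for any kinematic model and output on $\calM$.
The \emph{symmetry dimension} $\sd(\calM)$ is the least dimension of a Lie group that acts smoothly and transitively on $\calM$.
\end{definition}

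A lower bound for $\od(\calM)$ thus holds for every choice of sensors.
The upper bounds below also hold for every kinematic model.
For any transitive group, the lifted system is an exact observer and the state error is a consistent global error function \cite[Lemmas 4.9 and 5.6]{MHT}.
It follows that
\begin{equation}\label{eq:trivial}
\dim\calM\le\od(\calM)\le\sd(\calM).
\end{equation}
By \cite[Theorem 5.7]{MHT}, the least dimension becomes $\sd(\calM)$ when the error is also required to be invariant.

\subsection{Closed trajectories on the sphere}

After a closed trajectory the estimate of an exact observer returns to its initial value, but the remaining states need not return.
The next lemma describes what those states have to record.

\begin{lemma}\label{lem:factor}
Consider an exact observer on $\Sph^n$ with a consistent global error function.
There are a manifold $\calF$ of dimension $\dim\calG-n$ and a map $\rho:\calF\to\SO(n)$ with the following property.
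If $T$ is a closed connected manifold and $\Pi:T\to\SO(n)$ is null-homotopic in $\SO(n+1)$, then $\Pi$ is homotopic to $\rho\circ\mu$ for some map $\mu:T\to\calF$.
\end{lemma}

\begin{proof}
Replace $\calG$ by the component of $\hat X_0$, and rotate coordinates so that $\Phi_0(\hat X_0)=\xi^\circ$.
Inverting the differential of $e(\hat X,\cdot)$ at $\Phi_0(\hat X)$ gives isomorphisms
\[
\tT_{e^\circ}\Sph^n\longrightarrow\tT_{\Phi_0(\hat X)}\Sph^n
\]
that depend smoothly on $\hat X$.
Choose the basis of $\tT_{e^\circ}\Sph^n$ whose image at $\hat X_0$ is the standard basis of $\R^n$.
Apply the Gram--Schmidt process to its image at $\hat X$, and append $\Phi_0(\hat X)$ as the last column.
Since $\calG$ is connected, this defines a smooth map
\[
\rho:\calG\to\SO(n+1),\qquad \rho(\hat X)\xi^\circ=\Phi_0(\hat X),\qquad \rho(\hat X_0)=I .
\]
The set $\calF=\Phi_0^{-1}(\xi^\circ)$ is a manifold of dimension $\dim\calG-n$, and $\rho$ maps it into $\SO(n)$.

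After a homotopy, $\Pi$ is smooth and there is a smooth family $R_t:T\to\SO(n+1)$ with $R_0=I$ and $R_1=\Pi$.
For each $z\in T$ the curve $t\mapsto R_t(z)\xi^\circ$ begins and ends at $\xi^\circ$.
Let $\hat X_z(t)$ be the observer solution driven by this curve.
It exists on $[0,1]$ by exactness, and so depends continuously on $(z,t)$.
Exactness also gives
\[
\mu(z):=\hat X_z(1)\in\calF,\qquad B_t(z):=R_t(z)^{-1}\rho(\hat X_z(t))\in\SO(n).
\]
As $B_0=I$, the maps $z\mapsto\Pi(z)B_t(z)$ form a homotopy in $\SO(n)$ from $\Pi$ to $\rho\circ\mu$.
\end{proof}

\begin{remark}
Only the differential of the error at the estimate was used.
The lower bounds on spheres therefore hold for every exact observer whose state smoothly determines a basis of the tangent space at its estimate.
An example is the basis in which a filter expresses an $n\times n$ covariance matrix.
\end{remark}

%==============================================================================
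\section{Stable Obstructions}\label{sec:stable}

This section carries out the remaining steps of \S\ref{sub:outline}.
We first give a criterion for a smash power to be essential, and then apply it to the rotation group.

\subsection{Sparse spectra}

\begin{definition}
A spectrum $X$ is \emph{sparse} if it is bounded below and $H_*(X;\Z_{(p)})$ is free, of finite rank in each degree, and concentrated in degrees divisible by $q$.
\end{definition}

A sparse spectrum has a cell structure in which all dimensions are divisible by $q$.
Smash products of sparse spectra are sparse.

Let $\calA=\Fp[D]/(D^p)$, where $D$ has degree $-q$ and acts on homology as the dual of $P^1$.
This is a Hopf algebra, with $D$ acting on tensor products as a derivation.
Free $\calA$-modules are injective, and the tensor product of a free module with any module is free.
All $\Ext$ groups are formed from graded modules and maps of degree zero.

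A map $\alpha:X\to\Sigma X'$ with $X$ and $X'$ sparse is zero in homology, by parity.
Its fibre $E$ gives a short exact sequence $0\to H_*X'\to H_*E\to H_*X\to0$, and hence a class
\[
\langle\alpha\rangle\in\Ext^1_\calA(H_*X,H_*X').
\]
This class is natural in $X$ and $X'$.

\begin{lemma}\label{lem:sparse}
Let $1\le k\le q$, and let $X_0,\dots,X_k$ be sparse spectra with $X_0,\dots,X_{k-1}$ finite.
Consider maps $\alpha_i:X_{i-1}\to\Sigma X_i$ for $1\le i\le k$.
If their composite $X_0\to\Sigma^kX_k$ is null, then the Yoneda product $\langle\alpha_k\rangle\cdots\langle\alpha_1\rangle$ is zero.
\end{lemma}

\begin{proof}
For $k=1$ the fibre sequence splits.
Let $k\ge2$ and proceed by induction, omitting suspensions of maps from the notation.
By (F3) and the Atiyah--Hirzebruch spectral sequence, $\pi_*(X_k\wedge BP)$ is concentrated in degrees divisible by $q$.
Induction over cells then gives
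\begin{equation}\label{eq:vanish}
[X,\Sigma^jX_k\wedge BP]=0\qquad\text{for $X$ finite and sparse, and $0<j<q$.}
\end{equation}
The unit of $BP$ gives a cofibre sequence
\[
X_k\longrightarrow X_k\wedge BP\longrightarrow X_k'\xrightarrow{\ \partial\ }\Sigma X_k
\]
in which $X_k'$ is sparse, again by (F3).
By \eqref{eq:vanish} with $j=1$, one has $\alpha_k=\partial\beta$ for some $\beta:X_{k-1}\to X_k'$.
The map $\beta\alpha_{k-1}\cdots\alpha_1:X_0\to\Sigma^{k-1}X_k'$ is annihilated by $\partial$, so it lifts to $\Sigma^{k-1}X_k\wedge BP$.
It is therefore null, by \eqref{eq:vanish} with $j=k-1$.
The induction hypothesis, with $\beta\alpha_{k-1}$ as the last map, yields $\beta_*\langle\alpha_{k-1}\rangle\cdots\langle\alpha_1\rangle=0$.
Since $\langle\alpha_k\rangle=\langle\partial\rangle\beta_*$, the result follows.
\end{proof}

\subsection{Smash powers}

\begin{proposition}\label{prop:power}
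Let $Y$ be a spectrum with exactly one cell in each of the dimensions $s-q,s-2q,\dots,s-Lq$ and no others, and let $b:\Sph^{s-1}\to Y$.
Assume that
\[
(P^1)^\ell:H^{s-\ell q}(C_b)\to H^s(C_b)
\]
is non-zero for some $1\le\ell\le p-1$.
Let $1\le k\le p-1$ satisfy $k(p-1-\ell)<p-1$, and let $Z$ be the quotient of $Y^{\wedge k}$ by its cells of dimension less than $ks-qw_k$.
Then the composite
\[
\Sph^{k(s-1)}\xrightarrow{\ b^{\wedge k}\ }Y^{\wedge k}\longrightarrow Z
\]
is essential.
\end{proposition}

\begin{proof}
After desuspending we may take $s=0$.
Then $Y$ and $Z$ are sparse, and $b$ may be regarded as a map $\Sph^0\to\Sigma Y$.
Its class is the extension
\begin{equation}\label{eq:ext}
0\to U\to\widetilde U\to\Fp\to0,\qquad U=H_*Y,\quad\widetilde U=H_*C_b .
\end{equation}
Up to sign, $b^{\wedge k}$ is the composite of the maps $1\wedge b:Y^{\wedge(i-1)}\to\Sigma Y^{\wedge i}$ for $1\le i\le k$.
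Their classes are obtained by tensoring \eqref{eq:ext} with $U^{\otimes(i-1)}$.
Let $\varepsilon\in\Ext^k_\calA(\Fp,U^{\otimes k})$ be their Yoneda product.
Apply Lemma \ref{lem:sparse} to these maps, with the last one followed by the projection to $Z$.
It then suffices to show that $\varepsilon$ has non-zero image in $\Ext^k_\calA(\Fp,H_*Z)$.

We first show that $\varepsilon\ne0$.
Put $\delta=p-1-\ell$.
By assumption, $D^\ell$ is non-zero on the generator of $\widetilde U$ in degree zero.
The quotient of $\widetilde U$ by its part of degree less than $-\ell q$ is thus cyclic of length $\ell+1$.
After shifting the grading of $\calA$, identify this quotient with the ideal $D^\delta\calA$.
The image of $U$ is then $U'=D^{\delta+1}\calA$.
Set $Q=\calA/U'$, and let $\iota:\Fp\to Q$ send $1$ to the class of $D^\delta$.
The push-out of \eqref{eq:ext} to $U'$ is the pull-back along $\iota$ of
\begin{equation}\label{eq:free}
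0\to U'\to\calA\to Q\to0 .
\end{equation}
For $1\le i\le k$, tensor \eqref{eq:free} with $(U')^{\otimes(i-1)}$ on the left and with $Q^{\otimes(k-i)}$ on the right.
Splicing these sequences gives an exact sequence
\begin{equation}\label{eq:splice}
0\to(U')^{\otimes k}\to(U')^{\otimes(k-1)}\otimes\calA\to\cdots\to\calA\otimes Q^{\otimes(k-1)}\to Q^{\otimes k}\to0 .
\end{equation}
By naturality, the image of $\varepsilon$ in $\Ext^k_\calA(\Fp,(U')^{\otimes k})$ is, up to sign, the pull-back of \eqref{eq:splice} along $\iota^{\otimes k}$.

The $k$ middle terms of \eqref{eq:splice} are free, and hence injective.
The pull-back therefore vanishes only if $\iota^{\otimes k}$ lifts to a module map $\Fp\to\calA\otimes Q^{\otimes(k-1)}$.
In a free module the kernel of $D$ equals the image of $D^{p-1}$.
A lift would thus place the non-zero element $\iota(1)^{\otimes k}$ in $D^{p-1}Q^{\otimes k}$.
However, $D^{\delta+1}Q=0$ implies $D^{k\delta+1}Q^{\otimes k}=0$, and $k\delta+1\le p-1$.
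No lift exists, and so $\varepsilon\neq0$.

It remains to pass to $Z$.
The module $\Fp$ has a free resolution with terms of rank one and differentials $D,D^{p-1},D,D^{p-1},\dots$.
By \eqref{eq:w}, the generator of its $i$th term has degree $-qw_i$.
For any module $W$, the group $\Ext^k_\calA(\Fp,W)$ is consequently the homology of
\[
W_{-qw_{k-1}}\longrightarrow W_{-qw_k}\longrightarrow W_{-qw_{k+1}} .
\]
Replacing $W=U^{\otimes k}$ by $H_*Z$ leaves the first arrow unchanged and sets the last term to zero.
The induced map on $\Ext^k_\calA$ is injective, which completes the proof.
\end{proof}

\subsection{Families of rotations}

For the rest of this section let $n\ge4$ be even.
Let $r\in\{1,\dots,p\}$ be the residue of $n$ modulo $p$, and set
\begin{equation}\label{eq:ell}
s=2n-1,\qquad L=\left\lfloor\frac{n-2}{p-1}\right\rfloor,\qquad \ell=\min\{p-r,\,L\}.
\end{equation}
Assume that $\ell\ge1$.
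Let $Y$ be the summand of $\Sigma\CP^{n-2}$ in (F2) that belongs to the class of $n-1$ modulo $p-1$.
It has one cell in each dimension $s-iq$ for $1\le i\le L$.
The classes $u_i=\bar x_{n-1-i(p-1)}$ form a basis of its cohomology, and (F1) gives
\begin{equation}\label{eq:chain}
P^1u_i=(r-1+i)\,u_{i-1},\qquad 2\le i\le L .
\end{equation}
Using the left inverse and the splitting in (F2), define the stable map
\[
\kappa:\SO(n-1)\longrightarrow\SU(n-1)\longrightarrow\Sigma\CP^{n-2}\longrightarrow Y .
\]

\begin{lemma}\label{lem:b}
There is a based map $a:\Sph^{s-1}\to\SO(n-1)$, null-homotopic in $\SO(n+1)$, such that for $b=\kappa a$ the operation $(P^1)^\ell:H^{s-\ell q}(C_b)\to H^s(C_b)$ is non-zero.
\end{lemma}

\begin{proof}
The manifold $V=\SO(n+1)/\SO(n-1)$ is the unit tangent bundle of $\Sph^n$.
It is simply connected, and its reduced integral homology consists of $\Z/2$ in degree $n-1$ and $\Z$ in degree $s$.
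The Hurewicz theorem modulo finite $2$-groups \cite{Ser} gives a based map $\Sph^s\to V$ whose degree is a power of two.
Lift it to a map from the $s$-disc into $\SO(n+1)$, and let $a:\Sph^{s-1}\to\SO(n-1)$ be the restriction to the boundary.
The lift is a null-homotopy of $a$ in $\SO(n+1)$.
It also extends the inclusion of $\SO(n-1)$ to a map $\psi:C_a\to\SO(n+1)$.

We claim that $\psi^*$ is an isomorphism in degrees at most $s$.
By (F1), the restriction $H^*\SO(n+1)\to H^*\SO(n-1)$ is onto, and its kernel in these degrees is spanned by $x_{n-1}$.
It follows that $H^*C_a\to H^*\SO(n-1)$ is also onto, with kernel spanned by the non-zero class $\omega$ of the attached cell.
The top class of $V$ pulls back to an element of the first kernel, and $\psi^*$ sends this element to a power of two times $\pm\omega$.
Thus $\psi^*$ identifies the two kernels, which proves the claim.

Since $\ell\ge1$, the integer $n-p$ is positive, odd and prime to $p$.
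Products vanish in the reduced cohomology of a suspension, so (F2) shows that $\kappa^*u_1$ equals $x_{n-p}$ modulo decomposable classes.
Regard the $u_i$ as classes on $C_b$, and let $\bar\kappa:C_a\to C_b$ be the stable map induced by $\kappa$.
Then $\bar\kappa^*u_1=\psi^*(x_{n-p}+c)$ for a decomposable class $c$, and
\[
\bar\kappa^*P^1u_1=\psi^*\bigl((n-p)\,x_{n-1}+P^1c\bigr).
\]
The right-hand side is non-zero, because $P^1c$ is decomposable and $\psi^*$ is injective in degree $s$.
Hence $P^1u_1\neq0$ in $H^s(C_b)$.
For $2\le i\le\ell$ the coefficient in \eqref{eq:chain} lies between $1$ and $p-1$.
Therefore $(P^1)^\ell u_\ell\ne0$.
\end{proof}

Matrix multiplication now produces larger families.
Define
\[
a_k:(\Sph^{s-1})^k\to\SO(n-1),\qquad a_k(z_1,\dots,z_k)=a(z_1)\cdots a(z_k).
\]
Write $\Delta$ for the diagonal from a space to its $k$-fold smash power, and put $\kappa_k=\kappa^{\wedge k}\Delta:\SO(n-1)\to Y^{\wedge k}$.

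\begin{lemma}\label{lem:product}
One has $\kappa_ka_k=k!\,b^{\wedge k}\pi$, where $\pi$ is the collapse of $(\Sph^{s-1})^k$ onto its top cell.
\end{lemma}

\begin{proof}
By (F4), there are stable maps $b_J$ such that $\kappa a_k=\sum_Jb_J\pi_J$.
Restricting to the $i$th factor shows that $b_{\{i\}}=b$.
Naturality of the diagonal gives
\[
\kappa_ka_k=(\kappa a_k)^{\wedge k}\Delta
=\sum_{J_1,\dots,J_k}(b_{J_1}\wedge\dots\wedge b_{J_k})(\pi_{J_1}\wedge\dots\wedge\pi_{J_k})\Delta .
\]
A term is zero if two of its sets meet, because the diagonal $\Sph^{s-1}\to\Sph^{s-1}\wedge\Sph^{s-1}$ is null-homotopic.
Otherwise the sets are the $k$ singletons, in one of $k!$ orders.
Since $s-1$ is even, every permutation of the factors of $(\Sph^{s-1})^{\wedge k}$ has degree one.
Each remaining term therefore equals $b^{\wedge k}\pi$.
\end{proof}

%==============================================================================
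\section{Observer Dimension}\label{sec:dimension}

We now combine the previous two sections, and then compare the resulting bounds with the dimension of the symmetry group.

\subsection{The lower bound}

\begin{theorem}\label{th:main}
Let $n\ge4$ be even, let $p$ be an odd prime, and define $\ell$ by \eqref{eq:ell}.
If $1\le k\le p-1$ and $k(p-1-\ell)<p-1$, then
\begin{equation}\label{eq:main}
\od(\Sph^n)\ \ge\ (k+1)(2n-1)-2(p-1)w_k ,
\end{equation}
with $w_k$ given by \eqref{eq:w}.
\end{theorem}

\begin{proof}
The hypothesis implies that $\ell\ge1$.
Consider the map
\[
\Theta:\Sph^{n-1}\times\SO(n-1)\to\SO(n),\qquad\Theta(z,R)=\tau(z)R .
\]
It is a map of principal $\SO(n-1)$-bundles that covers a self-map of $\Sph^{n-1}$ of degree $\pm2$.
It therefore induces an isomorphism in $\Z_{(p)}$-homology, and has a stable inverse at $p$.
With $Z$ as in Proposition \ref{prop:power}, define the stable map
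\[
\chi:\SO(n)\xrightarrow{\Theta^{-1}}\Sph^{n-1}\times\SO(n-1)\to\Sph^{n-1}\wedge\SO(n-1)
\xrightarrow{1\wedge\kappa_k}\Sph^{n-1}\wedge Y^{\wedge k}\to\Sph^{n-1}\wedge Z .
\]
Let $T=\Sph^{n-1}\times(\Sph^{s-1})^k$ and let $\Pi=\Theta\circ(1\times a_k)$, that is,
\[
\Pi(z_0,z_1,\dots,z_k)=\tau(z_0)\,a(z_1)\cdots a(z_k).
\]
Each factor is null-homotopic in $\SO(n+1)$, and hence so is $\Pi$.

By Lemma \ref{lem:product}, the map $\chi\Pi$ is the collapse of $T$ onto its top cell, followed by $k!$ times the $(n-1)$-fold suspension of $\Sph^{k(s-1)}\to Y^{\wedge k}\to Z$.
This last map is essential by Lemma \ref{lem:b} and Proposition \ref{prop:power}.
The integer $k!$ is invertible at $p$, so (F4) shows that $\chi\Pi$ is essential.

Now take an exact observer with a consistent global error function.
By Lemma \ref{lem:factor} one has $\Pi\simeq\rho\mu$, so $\chi\rho$ is essential on the component of $\calF$ that contains $\mu(T)$.
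The spectrum $\Sph^{n-1}\wedge Z$ has no cells below dimension $n-1+ks-qw_k$.
Every stable map into it from a complex of smaller dimension is null.
Consequently
\[
\dim\calG-n=\dim\calF\ge n-1+ks-qw_k ,
\]
which is \eqref{eq:main}.
\end{proof}

\begin{remark}
The last step applies equally to any CW complex that is homotopy equivalent to $\calF$.
If $\calG=\calG_0\times\R^j$ and the estimate depends only on the first factor, then $\dim\calG_0$ is itself at least the right-hand side of \eqref{eq:main}.
The entries of a Riccati matrix, for example, do not count towards the required states.
\end{remark}

\subsection{Spheres of low dimension}

\begin{theorem}\label{th:small}
The observer and symmetry dimensions of the first seven spheres are
\[
\begin{array}{c|ccccccc}
n&1&2&3&4&5&6&7\\\hline
\od(\Sph^n)&1&3&3&10&8&14&7\\
\sd(\Sph^n)&1&3&3&10&8&14&10
\end{array}
\]
\end{theorem}

\begin{proof}
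The last row follows from the classification of transitive actions on spheres \cite{Oni}.
The values are attained by $\SO(2)$, $\SO(3)$, $\SU(2)$, $\SO(5)$, $\SU(3)$, $\mathbf{G}_2$ and $\mathbf{Sp}(2)$.
The cases $n=1,3$ follow from \eqref{eq:trivial}, and for $n=2,4,5,6$ only the lower bound needs proof.

For $n=2$ and $n=5$ the sphere is not parallelisable, so $\tau$ is essential.
By Lemma \ref{lem:factor} it factors through $\calF$ up to homotopy.
For $n=2$ this gives $\dim\calF\ge1$.
For $n=5$ it also factors through the universal cover of a component of $\calF$, since $\Sph^4$ is simply connected.
If $\dim\calF\le2$, that cover is contractible or is $\Sph^2$.
As $\pi_2\SO(5)=0$, the map $\tau$ would then be null-homotopic.
Hence $\dim\calF\ge3$.

For $(n,p)=(4,3)$ and $(n,p)=(6,5)$ one has $\ell=1$.
Theorem \ref{th:main} with $k=1$ gives $\od(\Sph^4)\ge14-4=10$ and $\od(\Sph^6)\ge22-8=14$.

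For $n=7$, regard $\Sph^7$ as the unit octonions.
Take $\calG=\Sph^7$, let $\Phi_0$ be the identity, and use a copy of the system as the observer.
Both partial maps of $e(\hat\xi,\xi)=\hat\xi^{-1}\xi$ are isometries, and $e(\hat\xi,\hat\xi)=1$.
Thus $\od(\Sph^7)=7$.
\end{proof}

\subsection{Superlinear growth}

For large $n$, the strength of Theorem \ref{th:main} depends on finding a prime near $\sqrt n$ modulo which $n$ has a small positive residue.
We use two results from analytic number theory.

The first is a consequence of the large sieve \cite{Mon}.
If a set of integers in $(x,2x]$ omits $\omega(p)<p$ residue classes modulo each prime $p\le\sqrt x$, then its cardinality is
\begin{equation}\label{eq:sieve}
O\Bigl(x\Big/\sum_{p\le\sqrt x}\omega(p)/p\Bigr).
\end{equation}
The second is due to Granville and Ramar\'e \cite[Theorem 9 with $k=2$]{GR}, who used it in a similar way to find square factors of binomial coefficients.
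If $\Lambda$ is the von Mangoldt function and $2\le y\le x^{3/5}/5$, then
\begin{equation}\label{eq:GR}
\sum_{y<m\le2y}\Lambda(m)\exp(2\pi ix/m)=O\bigl(x^{1/12}y^{19/24}\log^{3}y\bigr).
\end{equation}
The implied constants in both results are absolute.

\begin{theorem}\label{th:growth}
The observer dimension of even spheres satisfies the following bounds.
\begin{itemize}
\item[i)] If $p$ is an odd prime and $n=p^2+1$, then $\od(\Sph^n)\ge p^2(p+2)>n^{3/2}$.
\item[ii)] All but $O(x/\log x)$ of the even integers $n\le x$ satisfy $\od(\Sph^n)\ge n^{3/2}/\log^2n$.
\item[iii)] Every sufficiently large even $n$ satisfies $\od(\Sph^n)\ge n^{1+1/53}$.
\end{itemize}
\end{theorem}

\begin{proof}
In case i) one has $r=1$, $L=p+1$ and $\ell=p-1$.
Take $k=p-1$, so that $w_k=p(p-1)/2$.
Then \eqref{eq:main} reads
\[
\od(\Sph^n)\ge p(2p^2+1)-p(p-1)^2=p^2(p+2).
\]
The square of the right-hand side exceeds $(p^2+1)^3$.

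For the other cases we first show that, for even $n$ and every odd prime $p\le\sqrt n$,
\begin{equation}\label{eq:residue}
\od(\Sph^n)\ge np/r ,
\end{equation}
where $r\in\{1,\dots,p\}$ is the residue of $n$.
This is trivial if $r=p$.
Otherwise, note that $(p-1)^2\le n-2$, so $\ell=p-r$.
The integer $k=\lfloor(p-1)/r\rfloor$ satisfies $1\le k\le p-1$ and $k(r-1)<p-1$.
Theorem \ref{th:main} and the inequality $w_k\le kp/2$ give
\[
\od(\Sph^n)\ge2n-1+k\bigl(2n-1-p(p-1)\bigr)\ge(k+1)n\ge np/r .
\]

For ii), let $x$ be large and suppose that an even $n\in(x,2x]$ violates the bound.
By \eqref{eq:residue}, its residue modulo each prime $p\in(\sqrt x/2,\sqrt x]$ satisfies
\[
r>\frac{p\log^2n}{\sqrt n}>\frac13\log^2x .
\]
The exceptional integers thus omit $\lfloor\frac13\log^2x\rfloor$ classes modulo each of these primes.
The sum of $1/p$ over these primes has order $1/\log x$.
By \eqref{eq:sieve} there are $O(x/\log x)$ exceptions in $(x,2x]$, and summing over dyadic intervals proves ii).

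For iii), put $N=n-1$ and $y=\sqrt N/2$.
Consider the probability measure on $\R/\Z$ that gives the point $N/p$ a weight proportional to $\log p$, for each prime $p\in(y,2y]$.
The sum of these logarithms is asymptotic to $y$, and higher prime powers contribute $O(\sqrt y)$ to \eqref{eq:GR}.
Taking $x=jN$ in \eqref{eq:GR} shows that the $j$th Fourier coefficient of the measure is $O(j^{1/12}N^{-1/48}\log^3N)$ for all $j\ge1$.
The Erd\H{o}s--Tur\'an inequality, with cut-off $J=\lfloor N^{1/52}\rfloor$, bounds its discrepancy by
\[
O\bigl(J^{-1}+J^{1/12}N^{-1/48}\log^3N\bigr)=O\bigl(N^{-1/52}\log^3N\bigr).
\]
For some $p\in(y,2y]$, the fractional part $(r-1)/p$ of $N/p$ is therefore at most of this order, and so is $r/p$.
By \eqref{eq:residue}, $\od(\Sph^n)$ is at least a positive constant times $n^{1+1/52}/\log^3n$.
This proves iii).
\end{proof}

The first instance of i) is $45\le\od(\Sph^{10})\le55$, where the upper bound is $\dim\SO(11)$.
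The Euler class alone gives only $19$.

\subsection{The cost of invariance}

On $\Sph^7$, requiring an invariant error costs three states.
The following examples show that this cost is unbounded on closed manifolds of dimension four, however the group is chosen.
Compact homogeneous four-manifolds were studied by Gorbatsevich \cite{Gor}, and we claim no novelty for the manifolds themselves.

For $m\ge1$ let $E_m=\operatorname{diag}(\exp(i\pi/m),\exp(-i\pi/m))\in\SU(2)$.
The map
\begin{equation}\label{eq:gamma}
\gamma(R,\theta)=(E_mR,-\theta)
\end{equation}
generates a free action of a cyclic group of order $2m$ on $\SU(2)\times\R/\Z$.
Let $\calM_m$ be the quotient, and write its points as $[R,\theta]$.

\begin{theorem}\label{th:gap}
The closed four-manifold $\calM_m$ is homogeneous, and
\[
\od(\calM_m)\le7,\qquad\sd(\calM_m)\ge m+1 .
\]
\end{theorem}

\begin{proof}
Let $(z_1,z_2)$ be the first row of $R$, and let $W$ be the space of real parts of homogeneous complex polynomials of degree $m$ in $(z_1,z_2)$.
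This space is invariant under right translation, and $\lambda(E_mR)=-\lambda(R)$ for all $\lambda\in W$.
The maps $[R,\theta]\mapsto[RB,\theta+\lambda(R)]$, with $B\in\SU(2)$ and $\lambda\in W$, define a transitive action of $\SU(2)\ltimes W$.

For the upper bound, put $\nu(R)=(z_1^m,z_2^m)\in\mathbb{C}^2=\R^4$.
This vector is never zero, and it satisfies $\nu(E_mR)=-\nu(R)$ and $\nu(I)=(1,0,0,0)$.
On $\calG=\SU(2)\times\R^4$ define
\[
\Phi_0(B,c)=[B,c_1],\qquad
e\bigl((B,c),[R,\theta]\bigr)=\bigl[RB^{-1},\ \theta-c^\top\nu(RB^{-1})\bigr].
\]
The error is well defined by the sign rule for $\nu$, and it is a diffeomorphism in $[R,\theta]$.
It is a submersion in $(B,c)$ because $\nu\neq0$, and it is consistent with $e^\circ=[I,0]$.
The map $(B,c_1)\mapsto[B,c_1]$ is the universal covering $\widetilde\calM=\SU(2)\times\R\to\calM_m$.
Let $(B,c_1)$ follow the system lifted to this covering, and keep $c_2,c_3,c_4$ constant.
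This observer is exact by path lifting, so $\od(\calM_m)\le7$.

For the lower bound, let $\grpG$ act transitively on $\calM_m$.
Without changing its dimension, we may assume that $\grpG$ is connected and simply connected.
The action lifts to a transitive action on $\widetilde\calM$ that has connected stabilisers and commutes with all deck transformations.
Formula \eqref{eq:gamma} defines one such transformation $\gamma$, which has order $2m$ and reverses orientation.

We use Mostow's fibration theorem \cite{Mos}.
It states that a homogeneous space of a connected Lie group with connected stabiliser is $K$-equivariantly diffeomorphic to a homogeneous vector bundle over an orbit $\calO$ of a maximal compact subgroup $K$.
Here $\calO$ is a closed manifold homotopy equivalent to $\Sph^3$.
It is therefore simply connected and three dimensional, and the bundle has rank one.
The stabiliser in $K$ is compact and connected, so it acts trivially on the fibre.
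Hence $\widetilde\calM\cong\calO\times\R$, with $K$ acting on the first factor.

The group $K$ is simply connected, and hence semisimple.
It acts on $\calO$ through a group of isometries of dimension at most six, whose Lie algebra must be $\mathfrak{su}(2)$ or $\mathfrak{su}(2)\oplus\mathfrak{su}(2)$.
In the second case the isotropy algebra is three dimensional, hence simple, and it contains neither summand.
It therefore meets the first summand trivially.
In both cases some homomorphism $\SU(2)\to K$ gives a transitive action on $\calO$, and this action is free because $\calO$ is simply connected.

We may thus choose new coordinates $(R,t)\in\SU(2)\times\R$ on $\widetilde\calM$ in which this copy of $\SU(2)$ acts by right translation.
Since $\gamma$ commutes with it, $\gamma(R,t)=(C(t)R,\beta(t))$ for smooth maps $C$ and $\beta$.
The diffeomorphism $\beta$ reverses orientation and has finite order.
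It therefore has a fixed point $t_0$, with $\beta'(t_0)=-1$.
Deck transformations act freely, so $C_0=C(t_0)$ has order exactly $2m$.

For each element of the Lie algebra of $\grpG$, take the $t$-component of its vector field along $\{t=t_0\}$.
This gives a space $W'$ of functions on $\SU(2)$ with $\dim W'\le\dim\grpG$.
The space is invariant under right translation, and is non-zero by transitivity.
As $\gamma$ preserves the vector fields, every $\lambda\in W'$ satisfies $\lambda(C_0R)=-\lambda(R)$.
The complexification of $W'$ contains an irreducible subspace, say of dimension $j+1$.
By the Peter--Weyl theorem this subspace consists of matrix coefficients of $\mathrm{Sym}^j\mathbb{C}^2$, so $C_0$ has the eigenvalue $-1$ in that representation.
Its eigenvalues there have the form $\zeta^i$ with $|i|\le j$, where $\zeta$ is a primitive $2m$th root of unity.
Hence $j\ge m$, and $\dim\grpG\ge m+1$.
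\end{proof}

%==============================================================================
\section{Conclusion}\label{sec:conclusion}

We have examined how far the observer state space of \cite{MHT} can be reduced when the global error need not be invariant and the observer remains smooth and exact.
The answer depends on the manifold.
On the four-manifolds $\calM_m$ the saving is unbounded, while on spheres of dimension at most six there is none.
On even spheres the number of states must grow superlinearly, and exceeds $n^{3/2}$ infinitely often.
The argument stops at the exponent $3/2$ because it multiplies fewer than $p$ families and has only about $n/p$ cells with which to detect them.
Whether $\od(\Sph^n)$ is quadratic for even $n$, and whether it is superlinear for odd $n$, are left open.

%==============================================================================
\end{document}
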